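\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\title{A Short Convergence Proof for\\ Average-Reward Inverse Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wu, Ke and Wu that Inverse Policy Mirror Descent (IPMD) solves average-reward Inverse Reinforcement Learning in $\mathcal O(1/\varepsilon^2)$ iterations, up to the error of its critic. We give a short proof whose main step is to telescope one number, the supremum of a Bellman residual. Hoeffding's lemma controls the critic error and also gives the smoothness of the objective. No sensitivity analysis of stationary distributions is needed. The proof covers general state and action spaces, removes one assumption, and improves the error floor for the reward from linear to quadratic. The originally stated error floor for the policy is false, as we show by two examples. We prove it with a correction whose order is optimal.
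\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL) asks for a cost function that explains the behavior of an expert in a Markov Decision Process (MDP). The Maximum Entropy formulation \cite{ziebart} makes this a nested problem, in which an outer loop fits the cost and an inner loop solves an entropy-regularized MDP. The inner loop is expensive, so one would like to replace it by a single policy update. The analysis must then show that the policy keeps up with a moving target.

For discounted MDPs, Zeng et al.\ \cite{zeng} showed this using the sup-norm contraction of soft policy iteration \cite{cen}; see also \cite{renard}. Wu, Ke and Wu \cite{wkw} brought the scheme to Average-reward MDPs (AMDPs) under the name Inverse Policy Mirror Descent (IPMD). Their main result, \cite[Theorem 4.6]{wkw}, gives an $\mathcal O(K^{-1/2})$ rate for both the policy and the reward. Its proof differentiates the $Q$-function through the fundamental matrix, imports a Lipschitz estimate for stationary distributions from \cite{xu}, passes between norms at a dimension-dependent cost, and runs a span-contraction recursion. That recursion uses the identity $\bar Q^{\pi_k}=\mathcal T\bar Q^{\pi_{k-1}}$, which describes value iteration and does not hold for policy iteration. We know of no other proof of the theorem. The analyses of average-reward policy mirror descent in \cite{li,arda} keep the cost fixed, and the average-reward IRL results of \cite{alkir} concern gradient methods on the outer objective.

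We use an older idea. Odoni \cite{odoni} observed that the extreme values of the Bellman residual give monotone bounds on the optimal average cost. Van der Wal \cite{wal} combined such bounds with a lower bound on stationary probabilities. Murthy, Moharrami and Srikant \cite{murthy} applied his technique to approximate policy iteration with finitely many states and a fixed unregularized reward, and their argument is the closest to ours. We combine it with the known fact that entropic mirror descent averages past value functions \cite{vieillard,cen}.

\subsection{Main contributions}

\textbf{A short proof}: We put the critic noise, the motion of the cost and the initialization into a single perturbation. Each IPMD policy is then nearly greedy for an averaged value function, and one inequality, Eq.~\eqref{eq:key}, telescopes. The same near-greediness estimate gives the gradient formula, the smoothness of the objective and the bias of the gradient estimator.

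\textbf{Scope}: The proof applies to general state and action spaces and to all actor step sizes bounded away from zero. It does not use the bound on $\nabla_\theta\bar{\mathcal Q}$ assumed in \cite[Assumption 4.2]{wkw}, or any result of that paper.

\textbf{Error floors}: Let the critic have bias $\varsigma$ and root mean square error $\nu$. For the reward we improve the floor $\mathcal O(\nu)$ to $\mathcal O(\min\{\nu,\nu^2\})$. For the policy, the floor $\varsigma/(1-\gamma)$ stated in \cite{wkw} is false (Section~\ref{sec:examples}). For the actor analyzed there we prove $\varsigma+\mathcal O(\min\{\nu,\nu^2\})$ instead, and the second term cannot be reduced in order.

\section{Background and problem setting}

\subsection{Entropy-regularized AMDPs}

Let $\calS$ and $\calA$ be measurable spaces with finite nonzero reference measures $ds$ and $da$, which are counting measures in the finite case. Let $\mathsf P$ be the transition kernel and $c_\theta(s,a)$, $\theta\in\mathbb R^p$, the cost. Costs, value functions and critics are bounded and measurable. A policy is a density $\pi(a|s)$ whose negative entropy $h^\pi(s)=\int\pi\log\pi\,da$ is bounded. We write
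\[
\pi f(s)=\int f(s,a)\pi(a|s)\,da,\qquad
Pv(s,a)=\int v(s')\,\mathsf P(ds'|s,a),\qquad P_\pi v=\pi(Pv).
\]
For a measure $\mu$, the integral of $f$ is $\mu f$. The span seminorm is $\spn f=\sup f-\inf f$, and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{as:erg}
Every policy has a stationary distribution $\kappa^\pi$, and $\kappa^\pi(ds)\ge(1-\Gamma)\,ds$ for a fixed $\Gamma\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:span}
There is $\gamma\in(0,1)$ such that $\spn{Pv}\le\gamma\spn v$ for all $v$.
\end{assumption}

These are Assumptions 2.1 and 4.4 of \cite{wkw}, the second for the one-step Bellman operator applied to functions of the state. Appendix~\ref{app:J} treats the $J$-step variant for finite $\calS$.

For a function $q(s,a)$, define its soft minimum and its Boltzmann policy by
\[
\Omega q(s)=-\log\int e^{-q(s,a)}\,da,\qquad \sigma[q]=e^{\Omega q-q}.
\]
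Jensen's inequality gives $\Omega q\le\pi q+h^\pi$, with equality for $\pi=\sigma[q]$. Also
\begin{equation}\label{eq:sandwich}
\inf f\le\Omega(q+f)-\Omega q\le\sup f.
\end{equation}
The Bellman operators
\[
T^\pi_\theta v=\pi(c_\theta+Pv)+h^\pi,\qquad
T_\theta v=\Omega(c_\theta+Pv)=\min_\pi T^\pi_\theta v
\]
are therefore $\gamma$-contractions of the Banach space of bounded functions modulo constants. Their fixed points satisfy
\begin{equation}\label{eq:bellman}
T^\pi_\theta V^\pi_\theta=V^\pi_\theta+\rho^\pi_\theta,\qquad
T_\theta V^*_\theta=V^*_\theta+\rho^*_\theta
\end{equation}
for some numbers $\rho^\pi_\theta,\rho^*_\theta$. We normalize the fixed points to vanish at a chosen state. For either operator $T$, with fixed point $V$, contraction gives
\begin{equation}\label{eq:res}
(1-\gamma)\spn{v-V}\le\spn{Tv-v}\le2\spn{v-V}.
\end{equation}
Let $d^\pi$ be the stationary state-action distribution. By stationarity, for every $v$,
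\begin{equation}\label{eq:avg}
\rho^\pi_\theta=d^\pi c_\theta+\kappa^\pi h^\pi=\kappa^\pi(T^\pi_\theta v-v)\ge\inf(T_\theta v-v).
\end{equation}
Taking $v=V^*_\theta$ shows that $\rho^*_\theta$ is the optimal average cost and that $\pi_\theta:=\sigma[c_\theta+PV^*_\theta]$ attains it. In particular, the lower bound in \eqref{eq:avg} holds for $\rho^*_\theta$. The differential $Q$-function is $\bar Q^\pi_\theta=c_\theta+h^\pi-\rho^\pi_\theta+PV^\pi_\theta$.

\subsection{The dual IRL problem}

Let $\pi^E$ be the expert's policy and put $d^E=d^{\pi^E}$. The Lagrangian dual of Maximum Entropy IRL is to minimize
\begin{equation}\label{eq:dual}
L(\theta)=\max_\pi\,\bigl(d^Ec_\theta-d^\pi c_\theta-\kappa^\pi h^\pi\bigr)=d^Ec_\theta-\rho^*_\theta .
\end{equation}
Choosing $\pi=\pi^E$ shows that $L$ is bounded below, which is all that we use about the expert. The entropy term appears in the Lagrangian of \cite{wkw} but not in their displayed dual objective. Their formula for $\nabla L$ is the gradient of \eqref{eq:dual} (Lemma~\ref{lem:smooth}), so we bound the same vector as they do.

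\section{Policy Mirror Descent with a moving cost}\label{sec:pmd}

In this section $(\theta_k)_{k\ge0}$ is any random sequence, with $\theta_0$ fixed, whose costs $c_k=c_{\theta_k}$ satisfy
\[
\|c_{k+1}-c_k\|_\infty\le\Delta .
\]
Passing from $\theta_k$ to $\theta_{k+1}$ then changes each of $T^\pi_\theta v$, $T_\theta v$, $\rho^\pi_\theta$ and $\rho^*_\theta$ by at most $\Delta$. We abbreviate the subscript $\theta_k$ to $k$, and put $V_k=V^{\pi_k}_k$ and $\rho_k=\rho^{\pi_k}_k$.

Start from a policy $\pi_0$ with bounded logarithm. At step $k$ the critic returns $\bar{\mathcal Q}_k=\bar Q^{\pi_k}_k+\xi_k$. At each state, the actor minimizes $\pi\bar{\mathcal Q}_k+h^\pi+\eta_k^{-1}\mathrm{KL}(\pi\|\pi_k)$, which gives
\begin{equation}\label{eq:actor}
\pi_{k+1}\propto\pi_k^{1-\tau_k}\exp(-\tau_k\bar{\mathcal Q}_k),\qquad \tau_k=\frac{\eta_k}{1+\eta_k}.
\end{equation}
We allow any deterministic $\tau_k\in[\tau,1]$, where $\tau>0$. The proof in \cite{wkw} treats $\pi_{k+1}$ as the Boltzmann policy of the critic, which is the case $\tau=1$. Let $\E_k$ denote expectation given the history before the $k$th critic step. This history includes $\theta_k$ and $\pi_k$. The following is \cite[Assumption 4.3]{wkw}; as there, spans of random functions are taken to be measurable.

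\begin{assumption}\label{as:critic}
For all $k$, $\spn{\E_k\xi_k}\le\varsigma$ and $\E_k\spn{\xi_k}^2\le\nu^2$.
\end{assumption}

Our basic estimate says that perturbing a Boltzmann policy has only a second-order cost. Put
\[
\phi(t)=\min\{t,t^2/8\},
\]
a nondecreasing $2$-Lipschitz function on $[0,\infty)$.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $\pi=\sigma[q]$ and let $f$ be a function on $\calS\times\calA$. Then:
\begin{itemize}
\item[(a)] $\|\log\sigma[q+f]-\log\pi\|_\infty\le\spn f$;
\item[(b)] $\|\log\sigma[q+f]-\log\pi-(\pi f-f)\|_\infty\le\phi(\spn f)$;
\item[(c)] if $q+f=c_\theta+Pv$, then $0\le T^\pi_\theta v-T_\theta v\le\phi(\spn f)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:pert}. To apply the lemma, set $v_0=0$, $z_0=-\log\pi_0-c_0$, and
\begin{equation}\label{eq:vz}
v_{k+1}=(1-\tau_k)v_k+\tau_kV_k,\qquad
z_{k+1}=(1-\tau_k)z_k+\tau_k\xi_k+c_k-c_{k+1}.
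\end{equation}
Adding a function of $s$ to $q$ does not change $\sigma[q]$. Induction on \eqref{eq:actor} therefore gives
\begin{equation}\label{eq:rep}
\pi_k=\sigma[c_k+Pv_k+z_k].
\end{equation}
Define
\[
\epsilon_k=\phi(\spn{z_k}),\qquad R_k=\spn{T_kv_k-v_k}.
\]
By Lemma~\ref{lem:pert}(c), $\pi_k$ is nearly greedy for $v_k$:
\begin{equation}\label{eq:greedy}
T_kv_k\le T^{\pi_k}_kv_k\le T_kv_k+\epsilon_k .
\end{equation}
Call a nonnegative random sequence $(X_k)$ \emph{small} if, for all $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E X_k\le C\bigl(K^{-1}+\Delta+\phi(\nu)\bigr).
\]
Here and below, $C$ may depend on the model, on $\tau$ and on $(\theta_0,\pi_0)$, but not on $K,\Delta,\varsigma,\nu$. Sums, constant multiples and shifts $(X_{k+1})$ of small sequences are small.

\begin{proposition}[Tracking]\label{prop:track}
Under Assumptions \ref{as:erg}, \ref{as:span} and \ref{as:critic}, the sequences $(\epsilon_k)$ and $(R_k)$ are small.
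\end{proposition}

The proof is in Appendix~\ref{app:track}.

\medskip\noindent\textbf{Remark.}
By \eqref{eq:res} and \eqref{eq:greedy}, $\spn{V_k-V^*_k}\le(2R_k+\epsilon_k)/(1-\gamma)$. Thus the value functions of the iterates track the optimal ones. This takes the place of the intermediate result \cite[Theorem 4.5]{wkw}.

\section{Convergence of Inverse Policy Mirror Descent}

IPMD generates the costs of Section~\ref{sec:pmd} by stochastic gradient descent on $L$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} (IPMD \cite{wkw}). Given $\theta_0$, $\pi_0$ and $\alpha>0$, repeat for $k=0,1,\dots$

\smallskip
\textbf{Critic step}: Compute an estimate $\bar{\mathcal Q}_k$ of $\bar Q^{\pi_k}_k$.

\textbf{Actor step}: Define $\pi_{k+1}$ by \eqref{eq:actor}.

\textbf{Dual step}: Set $\theta_{k+1}=\theta_k-\alpha g_k$, where $g_k$ is the average of $\nabla c_k$ over samples from $d^E$ minus its average over samples from $d^{\hat\pi_k}$.
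}}
\end{center}

The samples have these laws conditionally on the history at the time they are drawn. We allow $\hat\pi_k=\pi_k$, in which case they may be shared with the critic, and also $\hat\pi_k=\pi_{k+1}$, as in the proof in \cite{wkw}. Our last hypothesis is \cite[Assumption 4.1]{wkw}.

\begin{assumption}\label{as:cost}
At every $(s,a)$, $|\nabla c_\theta|\le L_r$ and $|\nabla c_\theta-\nabla c_{\theta'}|\le L_g|\theta-\theta'|$ for all $\theta,\theta'$.
\end{assumption}

\begin{lemma}[Smoothness]\label{lem:smooth}
Let Assumptions \ref{as:erg}, \ref{as:span} and \ref{as:cost} hold, and put $M=2L_g+L_r^2/(1-\gamma)^2$. For any probability measure $d$ on $\calS\times\calA$, the function $L_d(\theta)=d\,c_\theta-\rho^*_\theta$ has gradient $(d-d^{\pi_\theta})\nabla c_\theta$, and
\begin{equation}\label{eq:smooth}
\bigl|L_d(\theta+t)-L_d(\theta)-\langle\nabla L_d(\theta),t\rangle\bigr|\le\tfrac M2|t|^2 .
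\end{equation}
Moreover, every policy $\pi$ satisfies
\begin{equation}\label{eq:bias}
|(d^\pi-d^{\pi_\theta})\nabla c_\theta|^2\le2M(\rho^\pi_\theta-\rho^*_\theta).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:smooth}. We can now state the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:erg}, \ref{as:span}, \ref{as:critic} and \ref{as:cost}, IPMD with $\alpha=\alpha_0/\sqrt K$, $\alpha_0>0$, satisfies
\begin{align}
\frac1K\sum_{k=0}^{K-1}\E\bigl\|\E_k[\log\pi_{k+1}]-\log\pi_{\theta_k}\bigr\|_\infty
&\le\mathcal O(K^{-1})+\mathcal O(K^{-1/2})+\varsigma+(1-\tau)\nu+C\phi(\nu),\label{eq:policy}\\
\frac1K\sum_{k=0}^{K-1}\E|\nabla L(\theta_k)|^2
&\le\mathcal O(K^{-1})+\mathcal O(K^{-1/2})+C\phi(\nu).\label{eq:reward}
\end{align}
The constants do not depend on $K$, $\varsigma$ or $\nu$.
\end{theorem}

\noindent\textbf{Remark.}
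Both averages come within $\varepsilon$ of their floors after $\mathcal O(\varepsilon^{-2})$ iterations, as asserted in \cite[Theorem 4.6]{wkw}. The reward floor there is $2\nu L_cL_rC_d\sqrt{|\calS||\calA|}/(1-\gamma)$, with an unspecified constant $C_d$. Since $\phi(\nu)\le\nu$, Eq.~\eqref{eq:reward} gives a floor of this form, and a smaller order as $\nu\to0$. The policy error is random, so we have written the outer expectation that \cite{wkw} leaves out. For $\tau=1$, Eq.~\eqref{eq:policy} recovers their floor $\varsigma/(1-\gamma)$ if $\nu^2=\mathcal O(K^{-1/2})$ or if $C\phi(\nu)\le\gamma\varsigma/(1-\gamma)$. This includes exact critics and sufficiently small deterministic errors. The next section shows that their floor does not hold in general.

\section{Examples}\label{sec:examples}

In both examples the cost does not depend on $\theta$, and all the assumptions hold.

\medskip\noindent\textbf{An unbiased critic.}
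Take one state, two actions, zero cost, uniform $\pi_0$ and $\tau_k=\tau$. Let $\xi_k=\pm(\nu/2,-\nu/2)$ with independent fair signs, so that $\varsigma=0$. The optimal policy is uniform, while $\pi_k=\sigma[(t_k,-t_k)]$ with $t_{k+1}=(1-\tau)t_k\pm\tau\nu/2$. Hence
\[
\bigl\|\E_k[\log\pi_{k+1}]-\log\pi_{\theta_k}\bigr\|_\infty=(1-\tau)|t_k|+\E_k\log\cosh t_{k+1}.
\]
An even convex function $\psi$ satisfies $\psi(x+y)+\psi(x-y)\ge2\psi(y)$. For every $k\ge1$, the expected error is therefore at least
\[
\tau(1-\tau)\nu/2+\log\cosh(\tau\nu/2).
\]
This is positive for $\nu>0$, although $\varsigma/(1-\gamma)=0$. It also shows that both $\nu$-terms in \eqref{eq:policy} are necessary, up to factors depending on $\tau$.

\medskip\noindent\textbf{A deterministic critic.}
The original floor can fail even without randomness. We use a cyclic version of the example of Bertsekas and Tsitsiklis for approximate policy iteration \cite[Section 6.2]{bt}. Let $\calS=\{0,1,2\}$, $\gamma=0.9$ and $\tau=1$. With probability $0.1$ the next state is uniform. Otherwise the action \emph{move} leads to $\max\{s-1,0\}$ and the action \emph{stay} leads to $s$. Moving is free, and staying costs $(10,10,19)B$ in the three states, where $B$ is large.

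Let $p_i$ be the policy that stays only at state $i$, and call $\bar Q(s,\mathrm{stay})-\bar Q(s,\mathrm{move})$ the gap at $s$. Direct calculation, with \eqref{eq:res} at $v=0$ for the last row, gives
\[
\begin{array}{c|c|c}
\text{policy}&\text{value function}&\text{gaps}\\\hline
p_1&(0,100,90)B&(10,100,10)B\\
p_2&(0,0,190)B&(10,10,190)B\\
\text{optimal}&\mathcal O(1)&(10,10,19)B+\mathcal O(1)
\end{array}
\]
Let the critic subtract $\varsigma=11B$ from the value of staying at state $2$ when $k$ is even, and at state $1$ when $k$ is odd. Start within $e^{-B/2}$ of $p_1$. If $\pi_k$ is within $e^{-B/2}$ of $p_i$, then by \eqref{eq:res} its gaps are those of $p_i$ up to $\mathcal O(1)$. The critic turns the gap at state $3-i$ into $-B+\mathcal O(1)$, so $\pi_{k+1}$ is within $e^{-B/2}$ of $p_{3-i}$. The error in $\log\pi_{k+1}(\mathrm{stay}\,|\,i)$ thus alternates between $90B$ and $171B$, up to $\mathcal O(1)$. Its long-run average exceeds $\varsigma/(1-\gamma)=110B$.

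\section{Discussion}

The convergence of IPMD does not require policy iteration to contract in span. It is enough that an upper bound on the average cost decreases, apart from errors that can be summed. The proof uses the entropy regularizer through \eqref{eq:rep} and Lemma~\ref{lem:pert}. It does not address the separate results of \cite[Section 3]{wkw} on forward problems with other regularizers. We have also not optimized the dependence of the constants on $\gamma$, $\Gamma$ and $\tau$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:pert}}\label{app:pert}

Put $D=\Omega q+\pi f-\Omega(q+f)=\log\pi(e^{\pi f-f})$. Then $D\ge0$ by Jensen's inequality, and clearly $D\le\spn f$. Hoeffding's lemma \cite{hoeffding} states that $\log\E e^X\le\ell^2/8$ if $X$ has mean zero and lies in an interval of length $\ell$. Hence $0\le D\le\phi(\spn f)$. Now
\[
\log\sigma[q+f]-\log\pi=\Omega(q+f)-\Omega q-f=\pi f-f-D.
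\]
The middle expression and \eqref{eq:sandwich} give (a), and the last expression gives (b). In (c), the identity $\Omega q=\pi q+h^\pi$ shows that $D=T^\pi_\theta v-T_\theta v$. \qed

\subsection{Proof of Proposition \ref{prop:track}}\label{app:track}

\emph{The perturbation.} Minkowski's inequality and induction on \eqref{eq:vz} give
\begin{equation}\label{eq:noise}
\bigl(\E\spn{z_k}^2\bigr)^{1/2}\le\nu+\delta_k,\qquad \delta_k:=(1-\tau)^k\spn{z_0}+2\Delta/\tau .
\end{equation}
Bounding each term of the minimum that defines $\phi$, we get $\E\epsilon_k\le\phi(\nu+\delta_k)\le\phi(\nu)+2\delta_k$. Since $(\delta_k)$ is small, so is $(\epsilon_k)$.

\medskip\noindent\emph{The telescoping sum.} Put
\[
u_k=T^{\pi_k}_kv_k-v_k,\qquad e_k=\sup u_k-\rho_k .
\]
By \eqref{eq:avg}, $\rho_k=\kappa^{\pi_k}u_k$, so $e_k\ge0$. Using \eqref{eq:greedy}, then $T_{k+1}\le T^{\pi_k}_k+\Delta$, and then \eqref{eq:bellman} with the fact that $T^{\pi_k}_k$ is affine, we obtain
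\begin{equation}\label{eq:key}
u_{k+1}\le T^{\pi_k}_kv_{k+1}-v_{k+1}+\Delta+\epsilon_{k+1}
=(1-\tau_k)u_k+\tau_k\rho_k+\Delta+\epsilon_{k+1}.
\end{equation}
Taking suprema gives $\tau e_k\le\sup u_k-\sup u_{k+1}+\Delta+\epsilon_{k+1}$. Since $\sup u_K\ge\rho_K\ge\rho^*_0-K\Delta$,
\[
\tau\sum_{k=0}^{K-1}e_k\le\sup u_0-\rho^*_0+2K\Delta+\sum_{k=1}^K\epsilon_k .
\]
Thus $(e_k)$ is small.

\medskip\noindent\emph{Conclusion for finite $\calS$.} Every state has stationary mass at least $1-\Gamma$, so
\[
e_k=\kappa^{\pi_k}(\sup u_k-u_k)\ge(1-\Gamma)\spn{u_k}\ge(1-\Gamma)(R_k-\epsilon_k).
\]
Hence $(R_k)$ is small, and the proof is complete in this case.

\medskip\noindent\emph{Conclusion for general $\calS$.} Only the last step needs replacing. Write Assumption~\ref{as:erg} as $\kappa^\pi\ge m\mu$, with $\mu$ a probability measure and $m>0$. Fix $n$ with $\gamma^n\le m(1-\gamma)^2/4$. The functional $\Psi(x)=\sup x-\mu x$ is sublinear, ignores constants, and satisfies $0\le\Psi(x)\le\spn x$. We telescope it along $x_k=v_k-V^*_k$.

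Fix $k$ and drop that index. Put $r=u-\rho$, so that $r\le e$. Let $y$ be $V-v$, shifted to have $\sup y=0$. By \eqref{eq:bellman}, $y=r+P_\pi y\le r$. Up to a constant, $x+r$ equals $T^\pi v-TV^*$, so \eqref{eq:greedy} gives $\spn{x+r}\le\gamma\spn x+\epsilon$. It follows that
\begin{align*}
\sup(x+y)&\le\inf(x+r)+\spn{x+r}\le\sup x-(1-\gamma)\spn x+e+\epsilon,\\
(1-\gamma)\spn y&\le\spn r\le2\spn x+\epsilon .
\end{align*}
Next, iterate $y\le e+P_\pi y$ and use $\kappa^\pi P_\pi^ny=\kappa^\pi y\le m\,\mu y$ to get
\[
0=\sup y\le ne+\sup P_\pi^ny\le ne+m\,\mu y+\gamma^n\spn y .
\]
By the choice of $n$, this gives $-\mu y\le ne/m+\frac{1-\gamma}2\spn x+\epsilon$. Adding the bound on $\sup(x+y)$,
\[
\Psi(x+y)\le\Psi(x)-\tfrac{1-\gamma}2\spn x+(1+n/m)e+2\epsilon .
\]
Up to a constant, $x_{k+1}=(1-\tau_k)x+\tau_k(x+y)+V^*_k-V^*_{k+1}$. Also $\spn{V^*_k-V^*_{k+1}}\le2\Delta/(1-\gamma)$ by \eqref{eq:res}. Therefore
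\[
\tfrac{\tau(1-\gamma)}2\spn{x_k}\le\Psi(x_k)-\Psi(x_{k+1})+(1+n/m)e_k+2\epsilon_k+\tfrac{2\Delta}{1-\gamma}.
\]
Summing shows that $(\spn{x_k})$ is small. By \eqref{eq:res}, so is $(R_k)$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

Put $\theta'=\theta+t$, $\pi=\pi_\theta$, $V'=V^\pi_{\theta'}$, $f=c_{\theta'}-c_\theta$ and $F=f+P(V'-V^*_\theta)$. Subtracting the Bellman equations shows that $V'-V^*_\theta$ equals $\pi F$ up to a constant. So $\spn F\le\spn f+\gamma\spn F$, and hence $\spn F\le2L_r|t|/(1-\gamma)$.

Lemma~\ref{lem:pert}(c), with $q=c_\theta+PV^*_\theta$ and perturbation $F$, gives $T_{\theta'}V'-V'\ge\rho^\pi_{\theta'}-\spn F^2/8$. By \eqref{eq:avg},
\[
0\le\rho^\pi_{\theta'}-\rho^*_{\theta'}\le\frac{L_r^2|t|^2}{2(1-\gamma)^2}.
\]
Since $\rho^\pi_{\theta'}=\rho^*_\theta+d^\pi f$,
\[
L_d(\theta')-L_d(\theta)=(d-d^\pi)f+(\rho^\pi_{\theta'}-\rho^*_{\theta'}).
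\]
Together with $|f-\langle\nabla c_\theta,t\rangle|\le L_g|t|^2/2$, this proves the gradient formula and \eqref{eq:smooth}.

Now let $\pi$ be any fixed policy. The function $G(\theta)=\rho^\pi_\theta-\rho^*_\theta$ is nonnegative and differs from $L_{d^\pi}$ by a constant. The usual choice $t=-\nabla G(\theta)/M$ in \eqref{eq:smooth} gives $0\le G(\theta)-|\nabla G(\theta)|^2/(2M)$, which is \eqref{eq:bias}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $|g_k|\le2L_r$, Proposition~\ref{prop:track} applies with $\Delta=2\alpha L_r^2=\mathcal O(K^{-1/2})$.

\medskip\noindent\emph{The policy.} By \eqref{eq:vz} and \eqref{eq:rep}, $\pi_{k+1}=\sigma[q+w]$, where
\[
q=c_k+Pv_{k+1},\qquad w=(1-\tau_k)z_k+\tau_k\xi_k=z_{k+1}+c_{k+1}-c_k .
\]
Both $q$ and $z_k$ are determined before the $k$th critic step. Lemma~\ref{lem:pert}(b) therefore gives
\begin{align*}
\|\E_k[\log\pi_{k+1}]-\log\sigma[q]\|_\infty
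&\le\spn{\E_kw}+\E_k\phi(\spn w)\\
&\le\varsigma+(1-\tau)\spn{z_k}+\E_k\epsilon_{k+1}+4\Delta .
\end{align*}
Lemma~\ref{lem:pert}(a) and \eqref{eq:res} give
\[
\|\log\sigma[q]-\log\pi_{\theta_k}\|_\infty\le\spn{v_{k+1}-V^*_k}\le\frac{R_{k+1}+2\Delta}{1-\gamma}.
\]
Add these bounds, take expectations, and use $\E\spn{z_k}\le\nu+\delta_k$ from \eqref{eq:noise}. Every term other than $\varsigma+(1-\tau)\nu$ is small, which proves \eqref{eq:policy}.

\medskip\noindent\emph{The reward.} We use the standard descent argument \cite{gl}. The conditional mean of $g_k$ is $\nabla L(\theta_k)-\beta_k$, where $\beta_k=(d^{\hat\pi_k}-d^{\pi_{\theta_k}})\nabla c_k$. Eq.~\eqref{eq:smooth} with $d=d^E$ and Young's inequality give
\[
\E L(\theta_{k+1})\le\E L(\theta_k)-\tfrac\alpha2\E|\nabla L(\theta_k)|^2+\tfrac\alpha2\E|\beta_k|^2+2ML_r^2\alpha^2 .
\]
Summing,
\[
\frac1K\sum_{k=0}^{K-1}\E|\nabla L(\theta_k)|^2\le\frac{2(L(\theta_0)-\inf L)}{\alpha K}+4ML_r^2\alpha+\frac1K\sum_{k=0}^{K-1}\E|\beta_k|^2 .
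\]
By \eqref{eq:avg} and \eqref{eq:greedy},
\[
\rho_k-\rho^*_k\le\sup(T^{\pi_k}_kv_k-v_k)-\inf(T_kv_k-v_k)\le R_k+\epsilon_k .
\]
So \eqref{eq:bias} bounds $|\beta_k|^2$ by $2M(R_k+\epsilon_k)$ if $\hat\pi_k=\pi_k$, and by $2M(R_{k+1}+\epsilon_{k+1}+2\Delta)$ if $\hat\pi_k=\pi_{k+1}$. Both sequences are small, which proves \eqref{eq:reward}. \qed

\subsection{The $J$-step variant}\label{app:J}

Let $\calS$ be finite, and replace Assumption~\ref{as:span} by $\spn{P_\pi^Jv}\le\gamma\spn v$ for all $\pi$ and $v$. Then
\[
(1-\gamma)\spn v\le\spn{v-P_\pi^Jv}\le J\spn{v-P_\pi v}.
\]
The derivative of $T_\theta$ at $v$ is $P_{\sigma[c_\theta+Pv]}$. Integrating along a segment gives $T_\theta v-T_\theta v'=P_\pi(v-v')$ for a mixture $\pi$ of Boltzmann policies. With $H=J/(1-\gamma)$, both Bellman operators therefore satisfy
\[
\spn{v-v'}\le H\spn{(I-T)v-(I-T)v'}.
\]
Modulo constants, $I-T$ thus has closed range and an everywhere invertible derivative, so it is onto. This gives \eqref{eq:bellman}, and \eqref{eq:res} with $1/H$ in place of $1-\gamma$.

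The only other use of contraction for finite $\calS$ is the bound on $F$ in Appendix~\ref{app:smooth}. There $(I-P_\pi)(V'-V^*_\theta)$ equals $\pi f$ up to a constant, so $\spn F\le(1+H)\spn f$. Theorem~\ref{thm:main} follows with $1+H$ in place of $1/(1-\gamma)$ in its constants.

\end{document}
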